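# Deep regression under covariate shift from φ-mixing data: i.i.d. rates without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for deep regression from dependent data are often expressed through an effective number of observations, defined by a Bernstein-type inequality. For $\phi$-mixing data, this number is known to equal the sample size $n$ when $\sum_k\sqrt{\phi(k)}<\infty$. We ask what happens for an arbitrary $\phi$-mixing process. The effective number can then fall short of $n$ by more than any power of $\log n$, but it does not govern nonparametric rates. We prove that dependence inflates the variance of sample means in at most $\log n$ directions of $L_2$. More precisely, the $a$-th eigenvalue of the long-run covariance operator is at most of order $\exp(C\sqrt{(\log n)/a})$, and this is sharp for every $a$, up to the constant $C$. A uniform Bernstein inequality follows, in which slow mixing only adds $\exp(C\sqrt{\log n})$ to the entropy. As a consequence, unweighted, reweighted and pre-trained sparse-penalized deep networks for Huber and quantile regression under covariate shift attain their i.i.d. rates, with an i.i.d. tuning, for every $\phi$-mixing process. For a bounded density ratio, the minimax rate over Hölder balls is exactly the i.i.d. one.

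## 1 Introduction

A common way to analyse learning from a stationary process $(Z_t)$ is to assume that every centered $g$ with $\mathbb E g(Z_0)^2\le\gamma^2$ and $\|g\|_\infty\le A$ satisfies
$$
P\Big(\frac1n\sum_{t=1}^n g(Z_t)\ge\varepsilon\Big)\le C\exp\Big(-\frac{\varepsilon^2\varphi(n)}{c_\gamma\gamma^2+c_A\varepsilon A}\Big).\tag{1.1}
$$
The i.i.d. rates then hold with $n$ replaced by the effective number of observations $\varphi(n)$. This approach was formulated by Hang et al. [5] and applied to deep networks by Kengne and Wade [10]. Kengne and Mossa Ockegna [9] use it to extend the covariate shift results of Feng et al. [4] to dependent data. They study sparse-penalized deep neural network (SPDNN) estimators in the model
$$
Y_t=h_0(X_t)+\xi_t,\qquad t\in\mathbb Z,\tag{1.2}
$$
where the error is measured under a target law of the covariate that differs from the training law.

The table of rates in [9] has a row for $\phi$-mixing processes, with $\varphi(n)=n$ and the i.i.d. rates. That row rests on Samson's inequality [18], whose constants are finite only if $\sum_k\sqrt{\phi(k)}<\infty$. Is the row true for every $\phi$-mixing process? We show that the entry $\varphi(n)=n$ is false in general, and that the rates hold nevertheless.

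Several earlier works deal with slow mixing. Samson's condition also underlies the fast rates of Alquier and Wintenberger [1]. Ibragimov [7] showed that variances of partial sums grow at most linearly when $\sum_j\sqrt{\phi(2^j)}<\infty$; without a rate, the same argument gives $n^{1+o(1)}$. Peligrad [16] and Utev [20] obtained maximal and moment inequalities that need no rate, and Peligrad [17] studied the uniform consistency of kernel estimators. These tools treat one function at a time, and they lose a factor $n^{o(1)}$ in the rates. Ziemann and Tu [21] confine the effect of mixing to a burn-in time when the noise is a martingale difference. Maurer [13] obtains an additive dependence on the mixing time for Lipschitz and smooth loss classes. Deb and Mukherjee [3] show that i.i.d. bounds can survive long-range dependence for large enough classes, under polynomial mixing rates. We know of no result that gives the i.i.d. rates for all $\phi$-mixing processes.

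Our only assumption on the dependence is that $\phi(k)\le10^{-4}$ at one lag $k$. The main contributions are as follows.

1. **The spectrum of the variance inflation.** We bound every eigenvalue of the quadratic form $g\mapsto n^{-1}\mathrm{Var}\sum_{t\le n}g(Z_t)$. Orthogonally to a subspace of dimension at most $\log n$, the i.i.d. variance bound holds up to a factor $Ck$. Both the eigenvalue bounds and the order of this dimension are sharp.
2. **A uniform Bernstein inequality.** In the usual union bound, the code length $\kappa$ of a function becomes $Ck(\kappa+e^{C\sqrt{\log n}})$. The price of slow mixing is thus additive, whereas (1.1) makes it multiplicative.
3. **Rates under covariate shift.** The unweighted, reweighted and truncated SPDNN estimators keep their i.i.d. rates. So does the pre-training procedure with a bounded ratio, whose first step has no martingale structure to exploit. The errors $\xi_t$ need not be independent.

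The first result has a Gaussian forerunner: for Gaussian sequences, absolute regularity is a Hilbert–Schmidt condition on the correlation between past and future [8]. Our proof combines Ibragimov's dyadic recursion and Peligrad's maximal inequality with a log-determinant potential, a device familiar from online learning.

Section 2 sets the framework. Section 3 states the probabilistic results and Section 4 the error bounds. Section 5 describes the extremal examples, Section 6 concludes, and Section 7 contains the proofs.

## 2 Regression framework and deep neural networks

### 2.1 Some notations

Let $(Z_t)_{t\in\mathbb Z}$ be strictly stationary with marginal law $\mathbb P$, and let $\mathcal F_t=\sigma(Z_u,u\le t)$. Its mixing coefficient $\phi(k)$ is the smallest number such that
$$
|P(B\mid\mathcal F_0)-P(B)|\le\phi(k)\quad\text{a.s., for all }B\in\sigma(Z_u,u\ge k).\tag{2.1}
$$
The process is $\phi$-mixing if $\phi(k)\to0$.

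- We write $\mathbb Pg=\mathbb E g(Z_0)$, and $\|g\|_2$ is the norm of $L_2(\mathbb P)$. The Euclidean norm is $|\cdot|$.
- For an integer interval $I$, set $S_I(g)=\sum_{t\in I}(g(Z_t)-\mathbb Pg)$. Set also $S_n=S_{[1,n]}$ and $\sigma_n(g)^2=\mathrm{Var}\,S_n(g)$.
- The letters $C,c$ denote positive absolute constants that may change from line to line.
- The constants in $\lesssim$ and $\asymp$ may depend on $k$ and on the fixed parameters of the model and of the tuning. They do not otherwise depend on the process.

### 2.2 Huber and quantile regression under covariate shift

In (1.2), $Z_t=(X_t,Y_t)$, the covariate lies in $\mathcal X=[0,1]^d$, and $\|h_0\|_\infty\le\mathcal K$. We observe $\mathbb D=(Z_1,\dots,Z_n)$. The covariate has law $\mathbb P_{X_0}$ in the training sample and $\mathbb Q_{X_0}$ in the target population. The density ratio is $r=d\mathbb Q_{X_0}/d\mathbb P_{X_0}$.

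The loss $\ell_\tau$ is the Huber loss or the quantile loss with parameter $\tau$; both are Lipschitz. We denote by $\mathcal C^s(\mathcal X,\mathcal K)$ the Hölder ball of smoothness $s$ and radius $\mathcal K$. Predictors are bounded by a constant $F\ge\mathcal K+1$.

### 2.3 Some assumptions

- **(B1)** There is an integer $k\ge1$ with $\phi(k)\le10^{-4}$.
- **(B2)** There are $c_1,c_2>0$ such that, for all $x\in\mathcal X$ and $|u|\le F+\mathcal K$,
$$c_1u^2\le\mathbb E[\ell_\tau(\xi_0-u)-\ell_\tau(\xi_0)\mid X_0=x]\le c_2u^2.$$
- **(B3)** $r\le\bar r<\infty$.
- **(B4)** $\mathbb E\,r(X_0)^{1+\delta}\le U<\infty$ for some $\delta>0$.
- **(B5)** $r\ge\Upsilon>0$.

Every $\phi$-mixing process satisfies (B1). Assumption (B2) holds in both settings of [9].

- For the Huber loss, it holds if $\xi_0$ is conditionally symmetric, $\mathbb E[|\xi_0|\mid X_0]\le C_\xi$ and $\tau>6\max(F,C_\xi)$. The conditional risk then has zero slope at $0$ and second derivative in $[3/4,1]$ on the relevant range.
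- For the quantile loss, it holds if the conditional $\tau$-quantile of $\xi_0$ is $0$ and the conditional density is bounded, and bounded below near $0$, uniformly in $x$.

### 2.4 Deep neural networks

Let $\mathcal H_n$ be the class of ReLU networks on $\mathcal X$ with depth at most $L_n$, width at most $N_n$, parameters $\theta_j(h)$ bounded by $B_n$, and sup-norm at most $F$. The penalty is $J_n(h)=\sum_j\pi(|\theta_j(h)|)$, where $\pi$ is non-decreasing, $\pi(0)=0$, and $\pi(x)=\lambda_n$ for $x>\tau_n$.

Fix $\nu>3$. For a scale $\Gamma\ge1$, which may depend on $n$, we use the tuning
$$
\begin{gathered}
L_0\log n\le L_n\lesssim\log n,\qquad N_n\ge n,\qquad B_n\ge n^4,\qquad\log(N_nB_n)\lesssim\log n,\\
\lambda_n\asymp\frac{\Gamma(\log n)^{\nu-1}}n,\qquad\tau_n\le\frac1{2n(L_n+1)((N_n+1)B_n)^{L_n+1}}.
\end{gathered}\tag{2.2}
$$
The constant $L_0$ is given below. This tuning involves neither $\phi$ nor $k$.

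We use two published facts.

**Approximation** [14, Theorem 1]. There are $L_0,N_0,S_0,B_0$, depending on $s,d,\mathcal K$, with the following property. For small $\varepsilon$, every element of $\mathcal C^s(\mathcal X,\mathcal K)$ is within sup-distance $\varepsilon$ of a network with depth at most $L_0\log(1/\varepsilon)$, width at most $N_0\varepsilon^{-d/s}$, parameters bounded by $B_0\varepsilon^{-4(d/s+1)}$, and at most $S_0\varepsilon^{-d/s}\log(1/\varepsilon)$ non-zero parameters.

**Entropy** ([12, Lemma E.6]; see also [15]). Under (2.2), for each integer $S\ge1$, the set $\{h\in\mathcal H_n:J_n(h)\le\lambda_nS\}$ contains a $(2/n)$-net for the sup-norm whose log-cardinality is $\lesssim S(\log n)^2$.

## 3 Variance inflation and a uniform Bernstein inequality

In this section the state space is arbitrary.

### 3.1 Some preliminary results

The next two lemmas are forms of the maximal and moment inequalities of [16, 20]. We prove them in the form that we need.

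**Lemma 3.1.** *Assume $\phi(1)\le10^{-4}$. Let $f_1,\dots,f_N$ be real measurable functions bounded by $A>0$. Set $\mathfrak m=\max_I\mathbb E|\sum_{t\in I}f_t(Z_t)|$, the maximum being over intervals $I\subset[1,N]$. Then*
$$
\mathbb E\Big[\exp\Big(\frac{|\sum_{t=1}^Nf_t(Z_t)|}{C(\mathfrak m+A)}\Big)\Bigm|\mathcal F_0\Big]\le2\quad\text{a.s.}
$$

**Lemma 3.2.** *Assume $\phi(1)\le10^{-4}$. Let $f$ be a vector-valued function that vanishes outside a set $B$, and let $I$ be an interval with $|I|\,\mathbb P(B)\le2$. Then $\mathbb E|S_I(f)|^p\le C|I|\,\mathbb P|f|^p$ for $p\in\{1,2,4\}$.*

### 3.2 Main results

The quadratic form $\sigma_n^2/n$ defines a bounded non-negative operator on $L_2(\mathbb P)$. Its max–min eigenvalues are
$$
\Lambda_a(n)=\sup_{\dim E=a}\ \inf_{g\in E,\ \|g\|_2=1}\frac{\sigma_n(g)^2}n,\qquad a=1,2,\dots
$$
For i.i.d. data they are all at most $1$.

**Theorem 3.1.** *Under (B1), for all $n\ge1$ and $a\ge1$,*
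$$
\Lambda_a(n)\le Ck\exp\Big(C\sqrt{\frac{\log n}a}\Big).\tag{3.1}
$$
*In particular, there is a subspace $\mathcal E_n\subset L_2(\mathbb P)$ with $\dim\mathcal E_n\le\log n$ such that*
$$
\sigma_n(g)^2\le Ckn\|g\|_2^2\qquad\text{for all }g\perp\mathcal E_n.\tag{3.2}
$$

**Theorem 3.2.**

1. *For all $n\ge2$ and $a\ge1$, there is a finitely dependent stationary process with $\phi(1)\le10^{-4}$ and $\Lambda_a(n)\ge c\exp(c\sqrt{(\log n)/a})$.*
2. *There are a $\phi$-mixing process and a centered function $g$ with $|g|\le1$ such that, for all $n\ge16$,*
$$\sigma_n(g)^2\ge cn\exp\big(c\sqrt{\log n}/\log\log n\big).$$
*For this process, (1.1) forces $\varphi(n)=O\big(n\exp(-c\sqrt{\log n}/\log\log n)\big)$.*

By the first part, (3.2) cannot hold for all processes, with any fixed constant, off a subspace of dimension $o(\log n)$.

**Remark 3.1.** Theorem 3.1 cannot be deduced from correlation inequalities alone. Take infinitely many independent copies of the process in Theorem 3.2(2). Maximal correlation coefficients are unchanged by this operation [2, Section 5], so the result is $\rho$-mixing. Yet each copy provides an inflated direction, so $\inf_a\Lambda_a(n)\to\infty$.

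Set $\Theta_n=\exp(C_0\sqrt{\log n})$, where $C_0$ is a large enough absolute constant.

**Theorem 3.3.** *Assume (B1) and $n\ge2$. Let $\mathcal G$ be a countable set of real measurable functions bounded by $A$, with weights $\kappa(g)\ge0$ such that $\sum_ge^{-\kappa(g)}\le1$. For $x\ge1$, with probability at least $1-e^{-x}$, every $g\in\mathcal G$ satisfies*
$$
|S_n(g)|\le C\Big\{\|g\|_2\sqrt{kn\,(\kappa(g)+\Theta_nx)}+kA\,(\kappa(g)+\Theta_nx)\Big\}.\tag{3.3}
$$
*Consequently, for $0<\beta\le1$,*
$$
\mathbb E\sup_{g\in\mathcal G}\Big(\frac{|S_n(g)|}n-\frac{\beta\|g\|_2^2}A-\frac{CkA\,\kappa(g)}{\beta n}\Big)_+\le\frac{CkA\,\Theta_n}{\beta n}.\tag{3.4}
$$

For i.i.d. data, Bernstein's inequality gives (3.3) with $k=\Theta_n=1$. A class whose entropy exceeds $\Theta_n$ therefore obeys the i.i.d. bound, up to a constant depending only on $k$. Applying Theorem 3.2(1) to a class with one element shows that $\Theta_n$ is optimal, up to the value of $C_0$.

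## 4 SPDNN estimators and $L_2(\mathbb Q_{X_0})$ error bounds

### 4.1 Unweighted and reweighted estimators

For a measurable weight $\omega:\mathcal X\to[0,\Gamma]$, set $\|f\|_\omega^2=\mathbb E[\omega(X_0)f(X_0)^2]$ and
$$
\widehat h_\omega\in\operatorname*{argmin}_{h\in\mathcal H_n}\Big\{\frac1n\sum_{t=1}^n\omega(X_t)\,\ell_\tau(Y_t-h(X_t))+J_n(h)\Big\}.
$$
As usual, measurable minimizers are assumed to exist. The weights $1$, $r$ and $r\wedge\eta$ give the unweighted, reweighted and truncated estimators of [9].

**Theorem 4.1.** *Assume (B1), (B2) and (2.2). There is $n_0$, not depending on $\omega$ or $\Gamma$, such that for $n\ge n_0$,*
$$
\mathbb E\|\widehat h_\omega-h_0\|_\omega^2\lesssim\inf_{h\in\mathcal H_n}\big\{\|h-h_0\|_\omega^2+J_n(h)\big\}+\frac{\Gamma\,\Theta_n}n.
$$

**Corollary 4.1.** *Assume (B1), (B2) and $h_0\in\mathcal C^s(\mathcal X,\mathcal K)$. Set $\alpha=2s/(2s+d)$. The following hold for $n$ large enough.*

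1. *Under (B3), for $\omega=1$ or $\omega=r$, and (2.2) with $\Gamma=\bar r$,*
$$\mathbb E\|\widehat h_\omega-h_0\|^2_{2,\mathbb Q_{X_0}}\lesssim n^{-\alpha}(\log n)^\nu.$$
2. *Under (B4), for $\eta=n^{\alpha/(1+\delta)}$, and (2.2) with $\Gamma=\eta$,*
$$\mathbb E\|\widehat h_{r\wedge\eta}-h_0\|^2_{2,\mathbb Q_{X_0}}\lesssim n^{-\alpha\delta/(1+\delta)}(\log n)^\nu.$$
3. *Under (B3), let $\widetilde h$ minimize the unweighted empirical risk over a minimal $n^{-\alpha/2}$-net of $\mathcal C^s(\mathcal X,\mathcal K)$ for the sup-norm. Then*
$$\mathbb E\|\widetilde h-h_0\|^2_{2,\mathbb Q_{X_0}}\lesssim n^{-\alpha}.$$

The first two bounds are those stated in [9] for i.i.d. data, logarithms included. In the second, our penalty level is proportional to $\eta$, which differs from the choice in [9], and we do not claim that the exponent is optimal.

The third bound matches Stone's lower bound [19] for i.i.d. data with uniform design and Gaussian noise. So the minimax rate over all processes satisfying (B1), with $k$ fixed, is exactly $n^{-2s/(2s+d)}$.

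### 4.2 Pre-training reweighted estimator

Suppose that $r$ is unknown. We are given two unlabeled stationary trajectories $(X_t^P)_{t\le m}$ and $(X_t^Q)_{t\le m}$, with marginal laws $\mathbb P_{X_0}$ and $\mathbb Q_{X_0}$, jointly independent of $\mathbb D$. As in [4, 9], let
$$
\widehat r\in\operatorname*{argmin}_{u\in\mathcal H_m}\Big\{\frac1{2m}\sum_{t=1}^mu(X_t^P)^2-\frac1m\sum_{t=1}^mu(X_t^Q)+J_m(u)\Big\}.
$$
Here (2.2) is used with $m$ in place of $n$, with $\Gamma=1$, and with sup-norm bound $\bar r+1$. The second step uses the weight $\widehat r_+=\max(\widehat r,0)$ and $\Gamma=\bar r+1$.

**Theorem 4.2.** *Assume that each of the three processes satisfies (B1), and that (B2), (B3) and (B5) hold. Let $r\in\mathcal C^{s_1}(\mathcal X,\bar r)$ and $h_0\in\mathcal C^{s_2}(\mathcal X,\mathcal K)$. For $m$ and $n$ large enough,*
$$
\mathbb E\|\widehat r-r\|^2_{2,\mathbb P_{X_0}}\lesssim\frac{(\log m)^\nu}{m^{2s_1/(2s_1+d)}},
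$$
$$
\mathbb E\|\widehat h_{\widehat r_+}-h_0\|^2_{2,\mathbb Q_{X_0}}\lesssim\frac{(\log m)^\nu}{m^{2s_1/(2s_1+d)}}+\frac{(\log n)^\nu}{n^{2s_2/(2s_2+d)}}.
$$

## 5 Some examples

The processes of Theorem 3.2 are obtained by adding a weak bounded feedback to white noise at each time scale. Let $(w(t))_{t\in\mathbb Z}$ be i.i.d. standard normal, and let $(\epsilon_j)_{j\ge1}$ be a square-summable sequence in $[0,1/4]$. For a real sequence $x$, define
$$
(\Psi_jx)(t)=x(t)+\epsilon_j2^{-j}\tanh\Big(2^{-j}\sum_{u\in\mathcal W_j(t)}x(u)\Big),\qquad\mathcal W_j(t)=\{u:4^j\le t-u<2\cdot4^j\}.
$$
Set $\zeta=\lim_{J\to\infty}\Psi_1\Psi_2\cdots\Psi_Jw$.

**Proposition 5.1.** *The limit exists and is stationary. For every $j\ge0$:*

1. *the process formed by $a$ independent copies of $\zeta$ satisfies $\phi(k_j)\le4\big(a\sum_{i>j}\epsilon_i^2\big)^{1/2}$, where $k_j=1+2\sum_{i=1}^j4^i$;*
2. *$\mathrm{Var}\sum_{t=1}^n\tanh\zeta(t)\ge cn\exp\big(c\sum_{i\le j}\epsilon_i\big)$ whenever $n\ge3\cdot4^j$.*

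To place $\zeta$ in model (1.2), take $(1+\tanh\zeta(t))/2$ as the first coordinate of $X_t$. Take the other coordinates and the errors i.i.d. and independent of $\zeta$; this does not increase the mixing coefficients.

Table 1 compares the two approaches for a bounded density ratio.

| Dependence structure | $\varphi(n)$ in (1.1) | Bound obtained through (1.1) | Corollary 4.1(1) |
|---|---|---|---|
| i.i.d., or $\sum_k\sqrt{\phi(k)}<\infty$ | $n$ | $n^{-\alpha}(\log n)^\nu$ | $n^{-\alpha}(\log n)^\nu$ |
| Process of Theorem 3.2(2) | $O(ne^{-c\sqrt{\log n}/\log\log n})$ | no better than $n^{-\alpha}e^{c\alpha\sqrt{\log n}/\log\log n}$ | $n^{-\alpha}(\log n)^\nu$ |
| Any $\phi$-mixing process | $n^{1-o(1)}$ | $n^{-\alpha+o(1)}$ | $n^{-\alpha}(\log n)^\nu$ |

*Table 1: Orders of the $L_2(\mathbb Q_{X_0})$ error bounds, with $\alpha=2s/(2s+d)$.*

## 6 Conclusion and outlook

The effective number of observations is determined by the worst single function. A nonparametric estimator depends on polynomially many directions, and a $\phi$-mixing process can disturb only logarithmically many of them. This is why the i.i.d. rates need no mixing rate.

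Some questions remain.

1. We have not treated the truncated estimator of an unbounded density ratio considered in [9].
2. The threshold $10^{-4}$ in (B1) is not optimized. Does (3.1) hold whenever $\phi(k)\le\phi_0$ for a fixed $\phi_0<1$, with constants depending on $\phi_0$?
3. Theorem 3.3 handles finite nets. A chaining version would cover classes for which a single net is not enough.

## 7 Proofs of the main results

### 7.1 Proof of Lemma 3.1

Write $s(i,j)=\sum_{i<t\le j}f_t(Z_t)$. By Markov's inequality and (2.1),
$$
P\big(|s(i,j)|>16\mathfrak m\mid\mathcal F_i\big)\le\tfrac1{16}+10^{-4}\le\tfrac18.
$$
Fix $i$, and let $T$ be the first $j\le N$ with $|s(i,j)|>32\mathfrak m$. On $\{T=j\}$, the event $\{|s(j,N)|\le16\mathfrak m\}$ has probability at least $7/8$ given $\mathcal F_j$, and it implies $|s(i,N)|>16\mathfrak m$. Hence $P(T\le N\mid\mathcal F_i)\le1/7$.

Start at $i=0$ and restart at each such time $T$. The number $R$ of restarts satisfies $P(R\ge u\mid\mathcal F_0)\le7^{-u}$, and $|s(0,N)|\le(R+1)(32\mathfrak m+A)$. The lemma follows. ∎

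### 7.2 Proof of Lemma 3.2

The case $p=1$ is the triangle inequality. Let $p\in\{2,4\}$, and set $R_t=1+\#\{u\in I:u>t,\ Z_u\in B\}$. Lemma 3.1, applied to $\mathbf 1_B$ with $\mathfrak m\le2$, gives $\mathbb E[R_t^p\mid\mathcal F_t]\le C$.

At the times $t$ with $Z_t\in B$, the $R_t$ are distinct positive integers. Hölder's inequality therefore gives
$$
\Big(\sum_{t\in I}|f(Z_t)|\Big)^p\le\Big(\sum_{i\ge1}i^{-p/(p-1)}\Big)^{p-1}\sum_{t\in I}|f(Z_t)|^pR_t^p.
$$
The right-hand side has expectation at most $C|I|\,\mathbb P|f|^p$. By Jensen's inequality, centering costs at most a factor $2^p$. ∎

### 7.3 Proof of Theorem 3.1

Until the last step, assume $k=1$. By Ibragimov's inequality [6], an $\mathcal F_0$-measurable variable and a $\sigma(Z_t,t\ge1)$-measurable variable have correlation at most $2\sqrt{\phi(1)}\le1/50$ in absolute value. Hence
$$
0.98(\sigma_l^2+\sigma_{l'}^2)\le\sigma_{l+l'}^2\le1.02(\sigma_l^2+\sigma_{l'}^2).
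$$
With $v_j(f)=2^{-j/2}\sigma_{2^j}(f)$, it follows that
$$
v_j(f)\le2^{|i-j|/64}v_i(f)\ \text{ for all }i,j,\qquad\sigma_l(f)\le2\sigma_{l'}(f)\ \text{ for }l\le l'.\tag{7.1}
$$

Let $G=(e_1,\dots,e_M)'$, where $e_1,\dots,e_M$ are orthonormal in $L_2(\mathbb P)$, and let $J\ge0$. We shall find a unit vector $u\in\mathbb R^M$ with
$$
v_J(\langle u,G\rangle)^2\le C\exp\big(C\sqrt{J/M}\big).\tag{7.2}
$$
This is clear for $J=0$, so let $J\ge1$.

**Step 1: truncation and norms.** For $j\ge0$, set
$$
G_j=G\,\mathbf 1\{|G|^2\le M2^j\},\qquad U_j=2^{-j/2}S_{(-2^j,0]}(G_j),\qquad V_j=2^{-j/2}S_{(0,2^j]}(G_j).
$$
The vectors $U_j$ and $V_j$ are bounded and have the same law. Define
$$
\Sigma_j=\mathrm{Id}+\mathrm{Cov}(U_j),\qquad\|u\|_j^2=u'\Sigma_ju=|u|^2+v_j(\langle u,G_j\rangle)^2.
$$
Since $\mathbb P(|G|^2>M2^j)\le2^{-j}$, Lemma 3.2 gives $v_j(\langle u,G-G_j\rangle)\le C|u|$. So $\|u\|_j$ is equivalent, up to absolute constants, to $|u|+v_j(\langle u,G\rangle)$. By (7.1),
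$$
\|u\|_i\le C2^{|i-j|/64}\|u\|_j,\qquad\Sigma_j^{-1}\preceq C2^{|i-j|/32}\,\Sigma_i^{-1}.\tag{7.3}
$$

Put $q_j(x,y)=x'\Sigma_j^{-1}y/M$ and $q_j(x)=q_j(x,x)$, so that $q_j(x)\le|x|^2/M$. Put also
$$
\chi_j=q_j(U_j),\qquad\chi_j'=q_j(V_j),\qquad\mathcal V=\sum_{j<J}\mathrm{Var}(\chi_j)<\infty.
$$
Then $\mathbb E\chi_j\le1$ and $\mathbb E\max_{j<J}\chi_j\le1+\sqrt{\mathcal V}$.

**Step 2: the large values are summable over the scales.** Let $I_0=\{1\}$ and $I_i=(2^{i-1},2^i]$ for $i\ge1$. Let $D_i=G_i-G_{i-1}$, and define
$$
W_i=2^{-i/2}S_{I_i}(G_i),\qquad\widetilde V_j=\sum_{i\le j}2^{(i-j)/2}W_i,\qquad\Delta_j=2^{-(j+1)/2}S_{(-2^j,2^j]}(D_{j+1}).
$$
Then
$$
V_j-\widetilde V_j=2^{-j/2}\sum_{i=1}^jS_{[1,2^{i-1}]}(D_i).
$$

Set $p_i=2^i\,\mathbb P(M2^{i-1}<|G|^2\le M2^i)$. Since $\mathbb P|G|^2=M$, we have $\sum_{i\ge1}p_i\le2$. For $|I|\le2^i$ and $p\in\{1,2,4\}$, Lemma 3.2 gives $\mathbb E|S_I(D_i)|^p\le Cp_i(M2^i)^{p/2}$. So the variable
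$$
\vartheta_j=\big(|V_j-\widetilde V_j|+|\Delta_j|\big)/\sqrt M
$$
has $L_p$ norm at most $C\sum_{1\le i\le j+1}2^{(i-j)/2}p_i^{1/p}$. Young's convolution inequality yields
$$
\sum_j\mathbb E\,\vartheta_j^p\le C,\qquad p\in\{1,2,4\}.\tag{7.4}
$$

**Step 3: the past predicts little of the future, over all scales together.** We claim that, for bounded $\mathcal F_0$-measurable vectors $y_0,\dots,y_{J-1}$,
$$
\mathbb E\Big[\Big(\sum_j\langle y_j,\widetilde V_j\rangle\Big)^2+\sum_j\langle y_j,\widetilde V_j\rangle^2\Bigm|\mathcal F_0\Big]\le C\Big(\sum_j\|y_j\|_j^2+M\max_j\|y_j\|_j^2\Big).\tag{7.5}
$$
It suffices to bound the first term on the left, because the second is its average over all sign changes of the $y_j$. It also suffices to take the $y_j$ deterministic. Indeed, both sides are continuous in $(y_j)$, so the inequality then holds almost surely for all $(y_j)$ at once.

Write $\sum_j\langle y_j,\widetilde V_j\rangle=\sum_i\langle u_i,W_i\rangle$, with $u_i=\sum_{j\ge i}2^{(i-j)/2}y_j$. By (7.3) and Young's inequality,
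$$
\sum_i\|u_i\|_i^2\le C\sum_j\|y_j\|_j^2,\qquad\max_i|u_i|\le C\max_j\|y_j\|_j.
$$

We first check that, for $i<j$,
$$
|\mathrm{Cov}(\langle u_i,W_i\rangle,\langle u_j,W_j\rangle)|\le C2^{-(j-i)/5}\|u_i\|_i\|u_j\|_j.\tag{7.6}
$$
By homogeneity, let both norms equal $1$. Put $f=\langle u_i,G_i\rangle$, $f'=\langle u_j,G_j\rangle$, $l=|I_i|$ and $b=\lfloor(j-i)/2\rfloor$. By stationarity,
$$
\mathrm{Cov}(S_{I_i}(f),S_{I_j}(f'))=2^{-b}\sum_{0\le z<2^b}\mathrm{Cov}(S_{I_i+zl}(f),S_{I_j+zl}(f')).
$$
The sum $S_{I_j+zl}(f')$ differs from $S_{I_j}(f')$ by two sums of length at most $2^{i+b}$. The intervals $I_i+zl$ form one interval of length at most $2^{i+b}$. By (7.1), the covariance is thus bounded in absolute value by
$$
C\,2^{-b}\cdot2^{(i+b)/2+b/64}\cdot2^{j/2}+C\,2^{i/2}\cdot2^{(i+b)/2+(j-i-b)/64}.
$$
Dividing by $2^{(i+j)/2}$ gives (7.6).

Now $\sum_i\langle u_i,W_i\rangle$ has the form $\sum_tf_t(Z_t)$, with $|f_t|\le2\sqrt M\max_i|u_i|$. Any interval consists of complete blocks $I_i$ and at most two incomplete ones. We use (7.6) for the complete blocks and (7.1) for the others. The quantity $\mathfrak m$ of Lemma 3.1 then satisfies $\mathfrak m^2\le C\sum_i\|u_i\|_i^2$, and that lemma gives (7.5).

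**Step 4: the doubling identity.** The vector $U_{j+1}$ has the law of $(U_j+V_j)/\sqrt2+\Delta_j$. Hence, for every $b\ge0$,
$$
q_{j+b}(U_{j+1})\overset{\text{law}}=\tfrac12\big(q_{j+b}(U_j)+q_{j+b}(V_j)\big)+\mathsf C_{j,b}+\mathsf R_{j,b},\tag{7.7}
$$
where
$$
\mathsf C_{j,b}=q_{j+b}(U_j,\widetilde V_j),
$$
$$
\mathsf R_{j,b}=q_{j+b}(U_j,V_j-\widetilde V_j)+\sqrt2\,q_{j+b}(U_j+V_j,\Delta_j)+q_{j+b}(\Delta_j).
$$

Apply (7.5) with $y_j=\Sigma_{j+b}^{-1}U_j/M$. Two uses of (7.3) give $\|y_j\|_j^2\le C2^{b/16}\chi_j/M$. Therefore
$$
\mathbb E\Big(\sum_{j<J}\mathsf C_{j,b}\Big)^2+\sum_{j<J}\mathbb E\,\mathsf C_{j,b}^2\le C2^{b/16}\Big(\frac JM+1+\sqrt{\mathcal V}\Big).\tag{7.8}
$$

By the Cauchy–Schwarz inequality and (7.3),
$$
|\mathsf R_{j,b}|\le C2^{b/64}\Big(\sqrt{\chi_j}+\sqrt{\chi_j'}+\vartheta_j\Big)\vartheta_j.
$$
Both $\chi_j$ and $\sqrt{\chi_j}$ are at most $1+|\chi_j-\mathbb E\chi_j|$, and the same holds for $\chi_j'$. The Cauchy–Schwarz inequality and (7.4) give
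$$
\sum_{j<J}\mathbb E\,\mathsf R_{j,b}^2\le C2^{b/16}(1+\sqrt{\mathcal V}),\qquad\sum_{j<J}\mathbb E|\mathsf R_{j,0}|\le C(1+\sqrt{\mathcal V}).\tag{7.9}
$$

**Step 5: the squared norms $\chi_j$ concentrate.** Write $\mathrm{sd}$ for the standard deviation. The variables $q_{j+b}(U_j)$ and $q_{j+b}(V_j)$ have the same law and correlation at most $1/50$. Their average therefore has standard deviation at most $\frac34\,\mathrm{sd}(q_{j+b}(U_j))$.

Iterate (7.7) with the form $q_j$ held fixed, and use $q_j(U_0)\le4$. This gives
$$
\mathrm{sd}(\chi_j)\le4\big(\tfrac34\big)^j+\sum_{b=1}^j\big(\tfrac34\big)^{b-1}\Big((\mathbb E\,\mathsf C_{j-b,b}^2)^{1/2}+(\mathbb E\,\mathsf R_{j-b,b}^2)^{1/2}\Big).
$$
Take the $\ell_2$ norm over $j<J$. Since $\frac34\cdot2^{1/32}<1$, Minkowski's inequality, (7.8) and (7.9) give $\mathcal V\le C(J/M+1+\sqrt{\mathcal V})$. Hence
$$
\mathcal V\le C(1+J/M).\tag{7.10}
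$$

**Step 6: the determinant.** By the concavity of $\log\det$ and (7.7) with $b=0$,
$$
\frac1M\log\frac{\det\Sigma_{j+1}}{\det\Sigma_j}\le\frac1M\mathrm{tr}\big(\Sigma_j^{-1}(\Sigma_{j+1}-\Sigma_j)\big)=\mathbb Eq_j(U_{j+1})-\mathbb Eq_j(U_j)=\mathbb E\,\mathsf C_{j,0}+\mathbb E\,\mathsf R_{j,0}.
$$
Sum over $j<J$, and use (7.8), (7.9), (7.10) and $\Sigma_0\preceq2\,\mathrm{Id}$. We obtain
$$
\frac1M\log\det\Sigma_J\le C\big(1+\sqrt{J/M}\big).
$$
The smallest eigenvalue of $\Sigma_J$ is at most $(\det\Sigma_J)^{1/M}$. A corresponding unit eigenvector $u$ satisfies (7.2), because $v_J(\langle u,G\rangle)\le C\|u\|_J$.

**Step 7: conclusion.** Let $k$ be arbitrary. If $n<k$, then $\sigma_n(g)^2\le n^2\|g\|_2^2\le kn\|g\|_2^2$.

Otherwise, let $2^J$ be the least power of two that is at least $n/k$. Split $[1,n]$ into residue classes modulo $k$. The process $(Z_{kt})_t$ has first mixing coefficient at most $10^{-4}$. Computing $v_J$ for this process, (7.1) gives
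$$
\sigma_n(g)\le2k\,2^{J/2}v_J(g),\qquad\text{so}\qquad\sigma_n(g)^2\le8kn\,v_J(g)^2.
$$
Applying (7.2) to an orthonormal basis of an arbitrary $a$-dimensional subspace proves (3.1).

Finally, take $a=\lfloor\log n\rfloor+1$, so that $\Lambda_a(n)\le Ck$. Let $\mathcal E_n$ be the spectral subspace of the operator associated with $\sigma_n^2/n$, for the interval $(Ck,\infty)$. Its dimension is less than $a$, by the definition of $\Lambda_a(n)$, and (3.2) holds on its orthogonal complement. ∎

### 7.4 Proof of Proposition 5.1

Each $\Psi_j$ multiplies sup-distances by at most $5/4$, and $\|\Psi_{J+1}w-w\|_\infty\le2^{-J}$. So the sequence defining $\zeta$ converges uniformly, and the limit is stationary.

Both claims pass to the limit. For the first, note that $\phi(k)\le\delta$ is equivalent to $|\mathrm{Cov}(H,H')|\le\delta\,\mathbb EH$ for all continuous $[0,1]$-valued functions $H$ and $H'$ of finitely many coordinates, with times at most $0$ and at least $k$ respectively.

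We may thus assume that $\epsilon_i=0$ for $i>J$. Write $\zeta^{(j)}=\Psi_{j+1}\cdots\Psi_Jw$, so that $\zeta^{(0)}=\zeta$, $\zeta^{(J)}=w$ and $|\zeta^{(j)}(t)-w(t)|\le2^{-j}$.

**Mixing.** The variables $\zeta(t)$, $t\ge k_j$, are functions of $(\zeta^{(j)}(t))_{t\ge1}$. Moreover, $\zeta^{(j)}$ is the same construction with $\epsilon_1=\dots=\epsilon_j=0$. It is therefore enough to compare the laws of $(\zeta(t))_{1\le t\le N}$ given two different values of $(w(t))_{t\le0}$.

Given such a past, $\zeta(t)$ equals $w(t)$ plus a function of earlier values of $w$. So the map from $w|_{[1,N]}$ to $\zeta|_{[1,N]}$ is a triangular bijection. Fix an output on $[1,N]$. Let $d_i$ be the difference on $[1,N]$ between the two sequences $\zeta^{(i)}$ that produce this output from the two pasts. Then $d_0=0$.

The increment $b_i=d_i-d_{i-1}$ satisfies $|b_i(t)|\le2\epsilon_i2^{-i}$ for all $t$. For $t\ge2\cdot4^i$, it also satisfies $|b_i(t)|\le\epsilon_i4^{-i}\sum_{u\in\mathcal W_i(t)}|d_i(u)|$. Hence
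$$
\|b_i\|_{\ell_1}\le4\epsilon_i2^i+\epsilon_i\|d_i\|_{\ell_1}.
$$
Since $\epsilon_i\le1/4$, we get $\|d_i\|_{\ell_1}\le\frac43(\|d_{i-1}\|_{\ell_1}+2^i)$. By induction, $\|d_i\|_{\ell_1}\le4\cdot2^i$, and so $\|b_i\|_{\ell_1}\le8\epsilon_i2^i$. It follows that $\sum_t|b_i(t)b_{i'}(t)|\le16\epsilon_i\epsilon_{i'}2^{-|i-i'|}$, and
$$
\sum_td_J(t)^2\le48\sum_i\epsilon_i^2.
$$

Given $\zeta(1),\dots,\zeta(t-1)$, the two conditional laws of $\zeta(t)$ are normal with unit variance, and their means differ by $|d_J(t)|$. By the chain rule, the Kullback–Leibler divergence is at most $24\sum_i\epsilon_i^2$ for one copy, and $a$ times this for $a$ copies. Pinsker's inequality bounds the total variation distance by $4(a\sum_i\epsilon_i^2)^{1/2}$, uniformly in $N$ and in the two pasts. This proves the first claim.

**Variance.** By the chain rule, $\partial\tanh\zeta(t)/\partial w(u)$ is a sum of non-negative terms. A term is indexed by scales $j_1<\dots<j_p$, with $p\ge0$, and by times $t_0=t$, $t_b\in\mathcal W_{j_b}(t_{b-1})$, with $t_p=u$. It equals
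$$
\tanh'(\zeta(t))\prod_{b=1}^p\epsilon_{j_b}4^{-j_b}\tanh'\Big(2^{-j_b}\sum_{z\in\mathcal W_{j_b}(t_{b-1})}\zeta^{(j_b)}(z)\Big).
$$
The $p$ windows are pairwise disjoint and do not contain $t$. Each argument of $\tanh'$ is within $1$ of the same expression with $w$ in place of $\zeta$ or $\zeta^{(j_b)}$. These $p+1$ expressions are independent standard normal variables.

Set $c_0=\mathbb E\tanh'(|w(0)|+1)>0$. The term then has expectation at least $c_0\prod_bc_0\epsilon_{j_b}4^{-j_b}$. There are $4^{j_b}$ choices for $t_b$, and $t-u<3\cdot4^j$ whenever all the scales are at most $j$. For $n\ge3\cdot4^j$, Gaussian integration by parts gives
$$
\mathrm{Cov}\Big(\sum_{t=1}^n\tanh\zeta(t),\sum_{-n<u\le n}w(u)\Big)\ge nc_0\prod_{i\le j}(1+c_0\epsilon_i).
$$
The second sum has variance $2n$, so the Cauchy–Schwarz inequality proves the second claim. ∎

### 7.5 Proof of Theorem 3.2

**1.** For $n<12$, an i.i.d. process suffices. Otherwise, let $J$ be the largest integer with $3\cdot4^J\le n$. Take $\epsilon_i=10^{-4}/(4\sqrt{aJ})$ for $i\le J$, and $\epsilon_i=0$ beyond.

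By Proposition 5.1, the process formed by $a$ independent copies of $\zeta$ has $\phi(1)\le10^{-4}$. The hyperbolic tangents of its $a$ coordinates are bounded by $1$, and they are centered by symmetry. They are orthogonal both in $L_2(\mathbb P)$ and for the form $\sigma_n^2$. On their span,
$$
\sigma_n(g)^2\ge cn\,e^{c\sqrt{J/a}}\,\|g\|_2^2.
$$
Since $J\ge c\log n$, the claim follows.

**2.** Take $\epsilon_i=1/(8\sqrt i\,\log(i+1))$ and $g=\tanh$. This sequence is square-summable, so $\zeta$ is $\phi$-mixing. Also $\sum_{i\le j}\epsilon_i\ge\sqrt j/(8\log(j+1))$, which gives the variance bound.

Apply (1.1) to $\pm g$ with $\gamma=A=1$, and integrate over $\varepsilon\in(0,1]$. This gives $\sigma_n(g)^2/n^2=O(1/\varphi(n))$, and hence the bound on $\varphi(n)$. ∎

### 7.6 Proof of Theorem 3.3

First let $k=1$. Set $J=\lceil\log_2n\rceil$ and $v^*(f)=\max_{j\le J}v_j(f)$.

**One function.** Let $|f|\le A$ and $t\ge1$. Let $l$ be the least power of two with $l\ge\max(1,n/t)$. Cut $[1,n]$ into at most $2t$ intervals of length at most $l$. Applying Lemma 3.1 to each interval in turn, together with (7.1), we get
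$$
\mathbb E\exp\Big(\frac{|S_n(f)|}{C(\sigma_l(f)+A)}\Big)\le4^t.
$$
If $t\le n$, then $t\sigma_l(f)\le\sqrt{2nt}\,v^*(f)$. If $t>n$, then $l=1$ and $\sigma_l(f)\le A$. Markov's inequality gives
$$
P\Big(|S_n(f)|>C\big(\sqrt{nt}\,v^*(f)+At\big)\Big)\le e^{-t}.\tag{7.11}
$$

**The exceptional directions.** Let $\mathcal E$ be the sum of the spaces $\mathcal E_{2^j}$, $j\le J$, of Theorem 3.1. Then $\dim\mathcal E\le J^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$. By (3.1) with $a=1$ and by (3.2), there is $\Lambda=Ce^{C\sqrt{\log n}}\ge1$ such that, for all $f$,
$$
v^*(f)\le\Lambda\|f\|_2,\qquad v^*(f)\le C\|f\|_2+\Lambda\|\Pi f\|_2.\tag{7.12}
$$

**A net in these directions.** Put $\gamma_i=A2^{-i}$. Let $\mathcal G_i=\{g\in\mathcal G:\gamma_{i+1}<\|g\|_2\le\gamma_i\}$ for $0\le i<J$, and $\mathcal G_J=\{g\in\mathcal G:\|g\|_2\le\gamma_J\}$.

In each $\mathcal G_i$, choose a maximal set of centers whose projections are more than $\gamma_i/\Lambda$ apart. By a volume comparison, the total number of centers is at most
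$$
e^H:=(J+1)(3\Lambda)^{J^2},\qquad H\le C(\log n)^3.
$$
Every $g\in\mathcal G_i$ has a center $g^\circ\in\mathcal G_i$ with $\|\Pi(g-g^\circ)\|_2\le\gamma_i/\Lambda$. By (7.12),
$$
v^*(g-g^\circ)\le C\gamma_i,\qquad v^*(g^\circ)\le\Lambda\gamma_i.
$$

Apply (7.11) to each $g-g^\circ$ with $t=\kappa(g)+x+1$, and to each center with $t=H+x+1$. With probability at least $1-e^{-x}$, for all $i$ and all $g\in\mathcal G_i$,
$$
|S_n(g)|\le C\big(\gamma_i\sqrt{nT}+AT\big),\qquad T=\kappa(g)+\Lambda^2(H+x+1).
$$
Since $\gamma_i\le2\|g\|_2+A/n$ and $\Lambda^2(H+x+1)\le\Theta_nx$, this proves (3.3) for $k=1$.

**General $k$.** If $k>n$, then (3.3) is trivial. Otherwise, apply the case $k=1$ to each residue class modulo $k$, with $x+\log k$ in place of $x$. Each class has at most $2n/k$ elements, and a class with one element satisfies the bound trivially. Sum the $k$ bounds, and absorb $\log k\le\log n$ by enlarging $C_0$.

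Finally, for any $T>0$,
$$
C\|g\|_2\sqrt{\frac{kT}n}\le\frac{\beta\|g\|_2^2}A+\frac{C^2kAT}{4\beta n}.
$$
Integrating the tail bound (3.3) in $x$ then gives (3.4). ∎

### 7.7 Proof of Theorem 4.1

**Lemma 7.1.** *Assume (B1) and (2.2), and fix $b_0,\beta>0$. Let $(g_h)_{h\in\mathcal H_n}$ be measurable functions with $\|g_h\|_\infty\le b_0\Gamma$ and $\|g_h-g_{h'}\|_\infty\le b_0\Gamma\|h-h'\|_\infty$. For $n$ large enough,*
$$
\mathbb E\sup_{h\in\mathcal H_n}\Big(\frac{|S_n(g_h)|}n-\frac{\beta\|g_h\|_2^2}\Gamma-\frac{J_n(h)}2\Big)_+\lesssim\frac{\Gamma\Theta_n}n.
$$

*Proof.* Let $\mathcal N_S$, $S\ge1$, be the nets of Section 2.4. To the functions $g_{h'}$, $h'\in\mathcal N_S$, assign the weight $\kappa=S+\log|\mathcal N_S|\lesssim S(\log n)^2$. Then $\sum e^{-\kappa}\le1$, and (3.4) applies with $A=b_0\Gamma$.

Given $h$, put $S=\lfloor J_n(h)/\lambda_n\rfloor+1$, and choose $h'\in\mathcal N_S$ with $\|h-h'\|_\infty\le2/n$. Replacing $g_h$ by $g_{h'}$ changes each of $|S_n(\cdot)|/n$ and $\|\cdot\|_2^2/\Gamma$ by $O(\Gamma/n)$.

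Since $\nu-1>2$, the term of (3.4) that contains $\kappa$ is, for large $n$, at most $\lambda_nS/2\le(J_n(h)+\lambda_n)/2$. Finally, $\lambda_n\lesssim\Gamma\Theta_n/n$. ∎

Apply the lemma to
$$
g_h(x,y)=\omega(x)\big(\ell_\tau(y-h(x))-\ell_\tau(y-h_0(x))\big).
$$
By (B2), $\mathbb Pg_h\asymp\|h-h_0\|_\omega^2$. The loss is Lipschitz, so $\|g_h\|_2^2\lesssim\Gamma\,\mathbb Pg_h$. Choose $\beta$ such that $\beta\|g_h\|_2^2/\Gamma\le\mathbb Pg_h/2$ for all $h$, and let $\mathsf D$ be the supremum in the lemma. With $\mathbb P_n$ the empirical measure, every $h\in\mathcal H_n$ satisfies
$$
\tfrac12\mathbb Pg_{\widehat h_\omega}\le\mathbb P_ng_{\widehat h_\omega}+J_n(\widehat h_\omega)+\mathsf D\le\mathbb P_ng_h+J_n(h)+\mathsf D.\tag{7.13}
$$
Taking expectations proves the theorem. ∎

### 7.8 Proof of Corollary 4.1

Suppose that $\mathbb E\,\omega(X_0)\lesssim1$ and $1\le\Gamma\le n^\alpha$. Use the approximation result of Section 2.4 with $\varepsilon=(\Gamma/n)^{\alpha/2}$. For large $n$, the resulting network $h$ belongs to $\mathcal H_n$, and
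$$
\|h-h_0\|_\omega^2\lesssim(\Gamma/n)^\alpha,\qquad J_n(h)\le\lambda_n\|\theta(h)\|_0\lesssim(\Gamma/n)^\alpha(\log n)^\nu.
$$
Since $\Theta_n=n^{o(1)}$, Theorem 4.1 gives
$$
\mathbb E\|\widehat h_\omega-h_0\|_\omega^2\lesssim(\Gamma/n)^\alpha(\log n)^\nu.\tag{7.14}
$$

**1.** This follows from (7.14), because $\|\cdot\|^2_{2,\mathbb Q_{X_0}}=\|\cdot\|_r^2\le\bar r\,\|\cdot\|^2_{2,\mathbb P_{X_0}}$.

**2.** By (B4), every $h\in\mathcal H_n$ satisfies
$$
\|h-h_0\|_r^2\le\|h-h_0\|_{r\wedge\eta}^2+(F+\mathcal K)^2U\eta^{-\delta}.
$$
Apply (7.14), and note that $(\eta/n)^\alpha\le\eta n^{-\alpha}=\eta^{-\delta}=n^{-\alpha\delta/(1+\delta)}$.

**3.** By the Kolmogorov–Tikhomirov bound [11], the net has log-cardinality $\kappa\lesssim n^{d/(2s+d)}=n^{1-\alpha}$. Apply (3.4) to the functions $g_h$ with $\omega=1$ and this constant weight $\kappa$. Arguing as in (7.13), without a penalty, we get
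$$
\mathbb E\|\widetilde h-h_0\|^2_{2,\mathbb P_{X_0}}\lesssim n^{-\alpha}+\frac{\kappa+\Theta_n}n\lesssim n^{-\alpha}.
$$
Assumption (B3) completes the proof. ∎

### 7.9 Proof of Theorem 4.2

For $u\in\mathcal H_m$, set $g_u^P=(u^2-r^2)/2$ and $g_u^Q=u-r$. Then
$$
\mathbb P_{X_0}g_u^P-\mathbb Q_{X_0}g_u^Q=\tfrac12\|u-r\|^2_{2,\mathbb P_{X_0}},
$$
and, by (B3),
$$
\|g_u^P\|^2_{2,\mathbb P_{X_0}}+\|g_u^Q\|^2_{2,\mathbb Q_{X_0}}\lesssim\|u-r\|^2_{2,\mathbb P_{X_0}}.
$$
Apply Lemma 7.1 to each unlabeled trajectory; each application uses half of the penalty. The argument of (7.13) gives
$$
\mathbb E\|\widehat r-r\|^2_{2,\mathbb P_{X_0}}\lesssim\inf_{u\in\mathcal H_m}\big\{\|u-r\|^2_{2,\mathbb P_{X_0}}+J_m(u)\big\}+\frac{\Theta_m}m.
$$
The first bound follows as in (7.14).

At each point, either $r\le2\widehat r$ or $|\widehat r-r|\ge r/2$. By (B5), it follows that $r\le2\widehat r_++4(\widehat r-r)^2/\Upsilon$. Hence every $h\in\mathcal H_n$ satisfies
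$$
\|h-h_0\|^2_{2,\mathbb Q_{X_0}}\le2\|h-h_0\|^2_{\widehat r_+}+\frac{4(F+\mathcal K)^2}\Upsilon\,\|\widehat r-r\|^2_{2,\mathbb P_{X_0}}.
$$
Given the unlabeled data, $\widehat r_+$ is a fixed weight bounded by $\bar r+1$. Applying (7.14) conditionally, and then the first bound, completes the proof. ∎

## References

[1] P. Alquier and O. Wintenberger. Fast rates in learning with dependent observations. arXiv:1202.4283, 2012.

[2] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 2005.

[3] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning – an empirical process approach. arXiv:2401.08978, 2024.

[4] X. Feng, X. He, Y. Jiao, L. Kang and C. Wang. Deep nonparametric quantile regression under covariate shift. *J. Mach. Learn. Res.* 25, 2024.

[5] H. Hang, Y. Feng, I. Steinwart and J. A. K. Suykens. Learning theory estimates with observations from general stationary stochastic processes. *Neural Comput.* 28, 2016.

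[6] I. A. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 1962.

[7] I. A. Ibragimov. A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20, 1975.

[8] I. A. Ibragimov and Y. A. Rozanov. *Gaussian Random Processes*, Chapter IV. Springer, 1978.

[9] W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.

[10] W. Kengne and M. Wade. A general framework for deep learning. arXiv:2512.23425, 2025.

[11] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[12] D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time series models. *Bernoulli* 31, 2025.

[13] A. Maurer. Generalization for slowly mixing processes. arXiv:2305.00977, 2023.

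[14] I. Ohn and Y. Kim. Smooth function approximation by deep neural networks with general activation functions. *Entropy* 21, 2019.

[15] I. Ohn and Y. Kim. Nonconvex sparse regularization for deep neural networks and its optimality. *Neural Comput.* 34, 2022.

[16] M. Peligrad. An invariance principle for $\phi$-mixing sequences. *Ann. Probab.* 13, 1985.

[17] M. Peligrad. Properties of uniform consistency of the kernel estimators of density and regression functions under dependence assumptions. *Stochastics Stochastics Rep.* 40, 1992.

[18] P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab.* 28, 2000.

[19] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[20] S. A. Utev. Sums of $\varphi$-mixing random variables. *Trudy Inst. Mat. Sib. Otd. AN SSSR* 13, 1989.

[21] I. Ziemann and S. Tu. Learning with little mixing. *Advances in Neural Information Processing Systems* 35, 2022.
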